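# Meta-Learning via Fractional Replicas: Sampling the Local-Entropy Hyper-Posterior without an Inner Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for meta-learning can be written in terms of local entropy. They are then minimized by a hyper-posterior in which each task's partition function is raised to a power $\tau\in(0,1)$. Existing Langevin samplers for such a distribution have one of two drawbacks: (1) they run an inner chain before every update of the prior; or (2) they keep one chain per task running $\kappa$ times faster than the prior, which leaves a bias of order $1/\kappa$. If $\tau$ were an integer, $\tau$ replicas per task would be exact. We determine how well a fractional number of replicas can be imitated. Two replicas, one attracting the prior and one repelling it, reduce the bias to $O(\kappa^{-2})$ for every smooth bounded loss, and to zero for convex quadratic losses. This order is optimal: no finite family of Langevin replicas does better, whatever its weights and relative speeds. The two-replica construction also gives a single-loop algorithm with no discretization error, which applies to the 0–1 loss.

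## 1 Introduction

Meta-learning uses a collection of solved tasks to choose a prior for future ones. PAC-Bayesian theory turns this choice into the minimization of a generalization bound over distributions on priors, called hyper-posteriors [Pentina and Lampert, 2014; Amit and Meir, 2018]. A direct minimization is nested, because every candidate prior needs its own task posteriors.

Liu *et al.* [2024] remove these posteriors from the objective by expressing their bound through the local entropy of a Gaussian prior. The gradient of the local entropy, however, is still a posterior expectation. Two difficulties remain. (1) Their algorithm, PAC-MLE, estimates this expectation by restarting a Langevin chain on each sampled task before each meta-update. (2) Letting the chains run alongside the prior removes the inner loop, but it changes the stationary law. The usual remedy represents the $\tau$-th power of a partition function by $\tau$ replicas, whereas the optimal hyper-posterior has $0<\tau<1$. This leads us to ask: *how accurately can finitely many replicas imitate a fraction of one?*

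We let the replicas pull on the prior with arbitrary real weights $c_a$. For weights in $\{0,1\}$, every power sum $\sum_a c_a^k$ counts the active replicas. We show that each further power sum matched to $\tau$ gains one order of accuracy, and that only two can be matched when $\tau<1$. Giving the replicas different speeds adds arbitrarily many parameters, but does not improve the order.

**Contributions.** Our results are the following.

- We give necessary and sufficient conditions for replicas with a common speed to attain any given order (Section 3.1).
- We construct a second-order pair of replicas. It lowers the excess in the PAC-Bayesian bound from $\Theta(\kappa^{-2})$ to $O(\kappa^{-4})$, and it is exact for linear regression (Section 3.2).
- We prove that second order is optimal over all numbers of replicas, weights and speeds (Section 3.3).
- We give an exactly simulable algorithm with second-order bias for every bounded measurable loss (Section 4).

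### 1.1 Related Work

**Local entropy** was used as a training objective by Chaudhari *et al.* [2017]. Dziugaite and Roy [2018] connected it with private PAC-Bayesian priors, in an analysis that sets the bias of the inner loop aside. Rothfuss *et al.* [2021] derived the optimal hyper-posterior, and Riou *et al.* [2023] studied its statistical rates. Replication for integer powers is classical [Doucet *et al.*, 2002; Baldassi *et al.*, 2016].

**Two-temperature dynamics** is the closest earlier work. It realizes a non-integer power in the limit of infinitely separated time scales [Coolen *et al.*, 1993; Maragliano and Vanden-Eijnden, 2006], and it is the one-replica case of our model. Stoltz and Vanden-Eijnden [2018] expand its invariant law in the ratio of time scales, with a leading error of first order. Our Lemma 6 is an expansion of that kind. Other methods correct for noisy gradients [Vollmer *et al.*, 2016; Frazier *et al.*, 2024], but they start from unbiased estimates, which a running inner chain does not supply. To our knowledge, the signed replicas, their order conditions and the order barrier are new.

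## 2 Preliminaries: Local Entropy and Its Hyper-Posterior

**Background.** We observe datasets $S_1,\dots,S_n$ of size $m$. Hypotheses are vectors $w\in\mathbb R^d$, and the loss $\ell(w,z)$ lies in $[0,1]$. Write $f_i(w)=\beta\widehat{\mathcal L}(w,S_i)$ for the empirical error multiplied by an inverse temperature $\beta$. After rescaling, the priors are $P_v=\mathcal N(v,I)$ and the hyper-prior on $v$ is $\mathcal P=\mathcal N(0,\sigma_{\mathcal P}^2I)$. The local entropy and the Gibbs posterior of task $i$ are

$$F_i(v)=\ln\int e^{-f_i}\,dP_v,\qquad Q_{i,v}(dw)=e^{-f_i(w)-F_i(v)}P_v(dw).$$

They satisfy $\nabla F_i(v)=\mathbb E_{Q_{i,v}}[w-v]$.

**The optimal hyper-posterior.** Up to an additive constant, the bound in Corollary 5 of Liu *et al.* [2024] is

$$\mathcal B(\mathcal Q)=-\frac1{n\lambda\beta}\sum_{i=1}^n\mathbb E_{\mathcal Q}F_i+\Big(\frac1{n\alpha}+\frac1{\lambda\beta}\Big)\mathrm{KL}(\mathcal Q\|\mathcal P),$$

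with constants $\alpha,\lambda>0$. Its minimizer over all distributions of $v$ is

$$\mathcal Q^\star(dv)\propto e^{\tau\sum_iF_i(v)}\,\mathcal P(dv),\qquad \tau=\frac{\alpha}{\lambda\beta+n\alpha}\in(0,1),\tag{1}$$

and

$$\mathcal B(\mathcal Q)-\mathcal B(\mathcal Q^\star)=\Big(\frac1{n\alpha}+\frac1{\lambda\beta}\Big)\mathrm{KL}(\mathcal Q\|\mathcal Q^\star).\tag{2}$$

From now on we treat $\tau>0$ in (1) as a free parameter.

## 3 Replica Schemes for Meta-Learning

We first define the samplers and characterize their order. We then construct a second-order sampler and show that its order cannot be improved. Proofs are in Appendices A–C.

### 3.1 General Replica Schemes

A *replica scheme* consists of real weights $c_1,\dots,c_N$ with $\sum_ac_a=\tau$, and time constants $\gamma_1,\dots,\gamma_N>0$. Each task carries $N$ particles. At speed $\kappa$, the system is

$$\begin{aligned}dv&=\Big(-\frac{v}{\sigma_{\mathcal P}^2}+\sum_{i,a}c_a(w_{ia}-v)\Big)dt+\sqrt2\,dB,\\ dw_{ia}&=-\frac{\kappa}{\gamma_a}\big(\nabla f_i(w_{ia})+w_{ia}-v\big)dt+\sqrt{\frac{2\kappa}{\gamma_a}}\,dB_{ia},\end{aligned}\tag{3}$$

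with independent Brownian motions. The speed $\kappa$ measures task-level work per unit of meta-level time.

Call a loss *admissible* if it is smooth in $w$ and each derivative is bounded uniformly in $(w,z)$. For large $\kappa$, system (3) then has a unique invariant law (Lemma 6). We denote its $v$-marginal by $\mathcal Q_\kappa$.

Fix $n,m,d,\beta,\sigma_{\mathcal P}$. A scheme *has order $r$* if $\mathrm{TV}(\mathcal Q_\kappa,\mathcal Q^\star)=O(\kappa^{-r})$ for every admissible loss and all datasets. Implied constants may depend on the fixed parameters, the scheme and the loss.

**Theorem 1** (Order conditions). *Let all $\gamma_a=1$, and let $r\ge1$ be an integer. The scheme has order $r$ if and only if*

$$\sum_{a=1}^Nc_a^k=\tau\qquad\text{for }k=1,\dots,r.\tag{4}$$

*In that case $\chi^2(\mathcal Q_\kappa\|\mathcal Q^\star)=O(\kappa^{-2r})$. The largest order attained by such schemes is $2$ for $0<\tau<1$, and $3$ for non-integer $\tau>1$. For integer $\tau$, unit weights are exact at every speed.*

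**Remark.** Sufficiency comes from a rigorous use of the replica trick. Each error coefficient is a polynomial in the power sums. It vanishes when these all equal the same integer, so it also vanishes when they all equal $\tau$.

### 3.2 Replica Schemes with a Negative Weight

For $0<\tau<1$, define the *balanced pair* by $\gamma_+=\gamma_-=1$ and

$$c_\pm=\tfrac12\Big(\tau\pm\sqrt{\tau(2-\tau)}\Big).\tag{5}$$

Then $c_++c_-=c_+^2+c_-^2=\tau$ and $c_-<0$. A negative weight is unavoidable in (4), since nonnegative weights give $\sum_ac_a^2\le\tau^2<\tau$.

**Corollary 2** (One chain against two). *Let $\tau$ be as in (1). For every admissible loss and all datasets:*

| Scheme | $\mathrm{TV}(\mathcal Q_\kappa,\mathcal Q^\star)$ | $\mathcal B(\mathcal Q_\kappa)-\mathcal B(\mathcal Q^\star)$ |
|---|---|---|
| One chain, $c_1=\tau$, $\gamma_1=1$ | $\Theta(\kappa^{-1})$ | $\Theta(\kappa^{-2})$ |
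| Balanced pair | $O(\kappa^{-2})$ | $O(\kappa^{-4})$ |

**Remark.** A draw from $\mathcal Q^\star$ is $\epsilon$-differentially private with $\epsilon=2\tau\beta/m$ [Dziugaite and Roy, 2018]. Our upper bounds are uniform over datasets. A stationary draw from the balanced pair is therefore $(\epsilon,O(\kappa^{-2}))$-differentially private.

The next result concerns unbounded losses and covers linear regression. It needs no separation of time scales.

**Proposition 3** (Exactness for quadratic losses). *If every $f_i$ is a convex quadratic, the balanced pair has $\mathcal Q_\kappa=\mathcal Q^\star$ for every $\kappa>0$.*

### 3.3 Replica Schemes with Arbitrary Speeds

One might hope to cancel further errors by combining fast and slow replicas, as in Richardson extrapolation. This is impossible.

**Theorem 4** (Second-order barrier). *Let $0<\tau<1$. For every replica scheme, with any $N$, real weights and time constants, there is an admissible loss such that*

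$$\liminf_{\kappa\to\infty}\ \kappa^2\,\mathrm{TV}(\mathcal Q_\kappa,\mathcal Q^\star)>0.$$

**Remark.** The loss can be a constant plus a cosine of one coordinate. The proof finds two incompatible requirements for third order. Errors involving one replica require a weight larger than $1$. Errors involving two replicas require $\sum_ac_a^2=\tau<1$.

## 4 Single-Loop Meta-Learning Algorithm

Discretizing (3) would add another bias. We avoid it by moving the replicas at Poisson times with preconditioned Crank–Nicolson steps [Cotter *et al.*, 2013]. Between these times, $v$ is an Ornstein–Uhlenbeck process and can be simulated exactly.

**Algorithm 1** Balanced-pair sampler

**Require:** datasets $S_{1:n}$, rate $\kappa$, horizon $T$, parameter $\rho\in[0,1)$.

1. Set $t=0$ and $k_0=\sigma_{\mathcal P}^{-2}+n\tau$. Draw $v\sim\mathcal P$ and $w_{i\pm}\sim P_v$.
2. Draw $E$ exponential with rate $2n\kappa$. Set $\Delta=\min\{E,T-t\}$ and $t\leftarrow t+\Delta$.
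3. With $\bar v=k_0^{-1}\sum_i(c_+w_{i+}+c_-w_{i-})$, draw
$$v\leftarrow\mathcal N\big(\bar v+e^{-k_0\Delta}(v-\bar v),\ k_0^{-1}(1-e^{-2k_0\Delta})I\big).$$
4. If $t=T$, return the prior $P_v$.
5. Pick $(i,a)$ uniformly and propose $w'\sim\mathcal N\big(v+\rho(w_{ia}-v),(1-\rho^2)I\big)$. Set $w_{ia}\leftarrow w'$ with probability $\min\{1,e^{f_i(w_{ia})-f_i(w')}\}$. Go to step 2.

Each iteration needs one new evaluation of one task's empirical error. Let $\mathcal L(\mathcal Q,\mathcal T)$ be the transfer error, that is, the expected risk of the Gibbs posterior on a new task from the environment $\mathcal T$ when $v\sim\mathcal Q$.

**Theorem 5** (Bias of Algorithm 1). *Let $0<\tau<1$, and let the loss be measurable with values in $[0,1]$. For large $\kappa$, the law of the output $v$ converges as $T\to\infty$ to a law $\widetilde{\mathcal Q}_\kappa$. For every smooth $\Phi$ whose derivatives have polynomial growth,*

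$$\mathbb E_{\widetilde{\mathcal Q}_\kappa}\Phi=\mathbb E_{\mathcal Q^\star}\Phi+O(\kappa^{-2}).$$

*In particular, $\mathcal L(\widetilde{\mathcal Q}_\kappa,\mathcal T)=\mathcal L(\mathcal Q^\star,\mathcal T)+O(\kappa^{-2})$.*

The proof is in Appendix D.

## 5 Toy Example

**Setup.** Take $d=1$, $f_i(w)=h(w-w_i^*)^2/2$ and all $\gamma_a=1$. Then $v$ and $\sum_{i,a}c_aw_{ia}$ form a two-dimensional linear system. Its Lyapunov equation gives

$$\frac{\mathrm{Var}(\mathcal Q_\kappa)}{\mathrm{Var}(\mathcal Q^\star)}=1-\frac{n\,(\tau-\sum_ac_a^2)}{(1+h)\big(\sigma_{\mathcal P}^{-2}+n\tau+\kappa(1+h)\big)}.$$

**Results.** The table evaluates this formula at $n=10$, $\tau=0.09$ and $h=\sigma_{\mathcal P}^{-2}=0.1$.

| Scheme | $\kappa=0.1$ | $\kappa=1$ | $\kappa=10$ |
|---|---|---|---|
| One chain | 0.33 | 0.65 | 0.94 |
| Average of ten chains | 0.27 | 0.61 | 0.93 |
| Balanced pair | 1 | 1 | 1 |

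One chain makes the hyper-posterior too narrow, and averaging more chains makes it narrower. The replicas lag behind the prior and damp its motion. The balanced pair supplies the fluctuation needed to offset this damping.

## 6 Conclusion

Two signed replicas per task sample the local-entropy hyper-posterior to second order in a single loop, and no scheme of the form (3) has higher order. These results concern stationary bias. We have not bounded mixing times or tracked the dependence of the constants on $n$, $d$ and $\beta$. The barrier does not cover samplers with momentum or nonlinear couplings.

## References

[Amit and Meir, 2018] R. Amit and R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. In *ICML*, 2018.

[Baldassi *et al.*, 2016] C. Baldassi et al. Unreasonable effectiveness of learning neural networks: From accessible states and robust ensembles to basic algorithmic schemes. *PNAS*, 2016.

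[Chaudhari *et al.*, 2017] P. Chaudhari et al. Entropy-SGD: Biasing gradient descent into wide valleys. In *ICLR*, 2017.

[Coolen *et al.*, 1993] A. Coolen, R. Penney, and D. Sherrington. Coupled dynamics of fast spins and slow interactions: An alternative perspective on replicas. *Physical Review B*, 1993.

[Cotter *et al.*, 2013] S. Cotter, G. Roberts, A. Stuart, and D. White. MCMC methods for functions: Modifying old algorithms to make them faster. *Statistical Science*, 2013.

[Doucet *et al.*, 2002] A. Doucet, S. Godsill, and C. Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, 2002.

[Dziugaite and Roy, 2018] G. K. Dziugaite and D. Roy. Entropy-SGD optimizes the prior of a PAC-Bayes bound. In *ICML*, 2018.

[Ethier and Kurtz, 1986] S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[Frazier *et al.*, 2024] D. Frazier, J. Knoblauch, J. Jewson, and C. Drovandi. Exact sampling of Gibbs measures with estimated losses. arXiv:2404.15649, 2024.

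[Hairer and Mattingly, 2011] M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

[Kato, 1976] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1976.

[Liu *et al.*, 2024] S. Liu, W. Shi, Z. Xu, S. Lv, Y. Zhang, and H. Wang. Meta-learning via PAC-Bayesian with data-dependent prior: Generalization bounds from local entropy. In *IJCAI*, 2024.

[Maragliano and Vanden-Eijnden, 2006] L. Maragliano and E. Vanden-Eijnden. A temperature accelerated method for sampling free energy and determining reaction pathways in rare events simulations. *Chemical Physics Letters*, 2006.

[Mattingly *et al.*, 2010] J. Mattingly, A. Stuart, and M. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM Journal on Numerical Analysis*, 2010.

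[Pardoux and Veretennikov, 2003] E. Pardoux and A. Veretennikov. On Poisson equation and diffusion approximation 2. *Annals of Probability*, 2003.

[Pentina and Lampert, 2014] A. Pentina and C. Lampert. A PAC-Bayesian bound for lifelong learning. In *ICML*, 2014.

[Riou *et al.*, 2023] C. Riou, P. Alquier, and B.-E. Chérief-Abdellatif. Bayes meets Bernstein at the meta level. arXiv:2302.11709, 2023.

[Rothfuss *et al.*, 2021] J. Rothfuss, V. Fortuin, M. Josifoski, and A. Krause. PACOH: Bayes-optimal meta-learning with PAC-guarantees. In *ICML*, 2021.

[Stoltz and Vanden-Eijnden, 2018] G. Stoltz and E. Vanden-Eijnden. Longtime convergence of the temperature-accelerated molecular dynamics method. *Nonlinearity*, 2018.

[Vollmer *et al.*, 2016] S. Vollmer, K. Zygalakis, and Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *JMLR*, 2016.

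## A Expansion of the Invariant Law

**Notation.** Label all $nN$ particles by one index $a$, and write $f_a,F_a,Q_{a,v}$ for the objects of the corresponding task. The symbol $\nabla$ acts on $v$ with the particles held fixed. Put

$$\pi=\mathcal Q^\star(dv)\prod_aQ_{a,v}(dw_a),\qquad \theta=\nabla\ln\mathcal Q^\star,$$

$$\xi_a=\nabla\ln Q_{a,v}(w_a)=w_a-v-\nabla F_a,\qquad \zeta=\sum_a(1-c_a)\xi_a.$$

All derivatives of $F_a$ are bounded, because $e^{F_a}$ is the Gaussian convolution of a function with values in $[e^{-\beta},1]$.

Let $A_a$ be the Langevin generator of $Q_{a,v}$, and let $\mathcal A=\sum_aA_a/\gamma_a$. Let $\Pi$ be conditional expectation given $v$ under $\pi$. Define the symmetric operator $R$ by $-\mathcal ARg=g-\Pi g$ and $\Pi Rg=0$.

Let $\mathcal C$ be the class of smooth functions whose derivatives have polynomial growth. Both $\Pi$ and $R$ preserve $\mathcal C$. In the coordinates $(v,u)$, with $u_a=w_a-v$, they also preserve bounds that are uniform in $v$. This is the standard regularity of a Poisson equation with a parameter [Pardoux and Veretennikov, 2003]. Indeed, $\mathcal A$ is an Ornstein–Uhlenbeck generator plus a bounded drift with bounded derivatives. Harris' theorem [Hairer and Mattingly, 2011] gives exponential ergodicity with polynomial weights, uniformly in $v$. Interior elliptic estimates control the $u$-derivatives, and difference quotients in a parameter solve equations of the same type. The same regularity holds for the Langevin generator of $\mathcal Q^\star$.

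For a vector field $V$ and a function $g$, set

$$XV=\nabla\!\cdot V+\Big(\theta+\sum_a\xi_a\Big)\!\cdot V,\qquad X_0V=\nabla\!\cdot V+\theta\cdot V,\qquad Yg=\nabla g+\zeta g.$$

In $L^2(\pi)$ we have $X=-\nabla^*$. The generator of (3) and its adjoint are therefore

$$\mathcal G=\kappa\mathcal A+X\nabla-\zeta\cdot\nabla,\qquad \mathcal G^*=\kappa\mathcal A+XY.$$

Let $\Pi_I$ average over a set $I$ of particles, and let a prime mark the operators of the system without them. From $\nabla\Pi_Ig=\Pi_I(\nabla g+\sum_{a\in I}\xi_ag)$ and the product structure, we obtain

$$\Pi_IX=X'\Pi_I,\qquad\Pi_IR=R'\Pi_I,\qquad\Pi_IYg=Y'\Pi_Ig-\sum_{a\in I}c_a\Pi_I(\xi_ag).\tag{6}$$

In particular, $\Pi X=X_0\Pi$. Finally, define

$$M=RXY,\qquad J_j=\Pi YM^j1,$$

and note that $J_0=\Pi\zeta=0$.

**Lemma 6.** *For large $\kappa$, system (3) has a unique invariant law. If $X_0J_j\equiv0$ for all $j<r$, then*

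$$\frac{d\mathcal Q_\kappa}{d\mathcal Q^\star}=1+\kappa^{-r}e_r+O(\kappa^{-r-1})\quad\text{in }L^2(\mathcal Q^\star),$$

*where $e_r\in\mathcal C$ is the mean-zero solution of $X_0\nabla e_r=-X_0J_r$.*

*Proof.* Norms and inner products refer to $\pi$. Let $\mathcal E(h,g)=\sum_a\gamma_a^{-1}(\nabla_{w_a}h,\nabla_{w_a}g)$, and let

$$\mathfrak a(h,g)=\kappa\mathcal E(h,g)+(\nabla h+\zeta h,\nabla g).$$

This equals $-(h,\mathcal Gg)$ for test functions $g$.

The density of $\pi$ is within constant factors of a Gaussian density. The same holds conditionally on $v$, uniformly in $v$. The Gaussian Poincaré inequality and the Gaussian bound $\||x|g\|\le C\|g\|_{H^1}$ thus apply in both cases. Hence $\mathfrak a$ is bounded on $H^1$. With $\bar g=\Pi g$ and $g^\perp=g-\bar g$, we also have

$$\|(1+|\zeta|)g^\perp\|\le C\,\mathcal E(g,g)^{1/2}.$$

Since $\Pi X(\zeta\bar g)=X_0(\bar g\,\Pi\zeta)=0$,

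$$(\zeta g,\nabla g)=(\zeta g^\perp,\nabla g)-(X(\zeta\bar g),g^\perp).$$

Here $X(\zeta\bar g)=\bar gX\zeta+\zeta\cdot\nabla\bar g$. Moreover, $\Pi|X\zeta|^2\le C(1+|v|^2)$, $\Pi|\zeta|^2\le C$ and $\nabla\bar g=\Pi(\nabla g+\sum_a\xi_ag)$. Thus $\|X(\zeta\bar g)\|\le C\|g\|_{H^1}$, and

$$|(\zeta g,\nabla g)|\le C\,\mathcal E(g,g)^{1/2}\|g\|_{H^1}.$$

By the Young and Poincaré inequalities, $\mathfrak a(g,g)\ge c\|g\|_{H^1}^2$ for all mean-zero $g$ and all large $\kappa$, with $c>0$ independent of $\kappa$.

The Lax–Milgram theorem now gives $h\in H^1$ with mean one and $\mathfrak a(h,\cdot)=0$. By coercivity, every $\tilde h\in\mathcal C$ with mean one satisfies

$$\|h-\tilde h\|\le C\|\mathcal G^*\tilde h\|.\tag{7}$$

The drift of (3) is Lipschitz and its diffusion matrix is constant, so $C_c^\infty$ is a core for its Feller generator [Ethier and Kurtz, 1986, Chapter 8]. The finite signed measure $h\pi$ is therefore invariant, and so are its positive and negative parts. A nondegenerate diffusion has at most one invariant probability measure. Hence $h\pi$ is that measure, and $d\mathcal Q_\kappa/d\mathcal Q^\star=\Pi h$.

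For $g\in\mathcal C$ depending only on $v$, telescoping gives

$$\mathcal G^*\sum_{j=0}^L\kappa^{-j}M^jg=\sum_{j=0}^{L-1}\kappa^{-j}X_0\Pi YM^jg+\kappa^{-L}XYM^Lg.$$

Take $\tilde h=\sum_{j=0}^{r+1}\kappa^{-j}M^j1+\kappa^{-r}(e_r+\kappa^{-1}Me_r)$. Since $\Pi Ye_r=\nabla e_r$, we get $\|\mathcal G^*\tilde h\|=O(\kappa^{-r-1})$. Also $\Pi\tilde h=1+\kappa^{-r}e_r$, so (7) finishes the proof. ∎

**Lemma 7.** *Let all $\gamma_a=1$. Hold the field $\theta$ fixed, and give each task $i$ an arbitrary finite list of weights, with power sums $p_k^{(i)}$. Then $J_j(v)$ is a polynomial in these power sums, with coefficients independent of the lists. Its degree is at most $j+1$ when $p_k^{(i)}$ is given degree $k$. It vanishes whenever $p_1^{(i)}=\dots=p_{j+1}^{(i)}$ for every $i$.*

*Proof.* The weights enter $J_j$ only through its $j+1$ factors $Y$, each of which is affine in them. So $J_j$ is a polynomial of degree at most $j+1$ in the weights, symmetric within each task. By (6), it is unchanged when a particle of weight zero is removed. The fundamental theorem on symmetric polynomials gives the stated representation.

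Substitute $p_k^{(i)}=t_i$ for all $k$. For positive integers $t_i$, this describes $t_i$ particles of weight one in task $i$. Then $Y1=\zeta=0$, so $J_j=0$. A polynomial in $(t_1,\dots,t_n)$ that vanishes at all positive integer points is zero. ∎

**The first coefficient.** Let $X_a$ and $R_a$ be the operators for particle $a$ alone, with unit time constant, and put $\phi_a=R_aX_a\xi_a$. Expanding $X\zeta$ gives

$$M1=\sum_a\gamma_a(1-c_a)\phi_a+\sum_{a\ne b}(1-c_a)R(\xi_a\cdot\xi_b).\tag{8}$$

Each two-particle term has mean zero in either of its particles. By (6),

$$J_1=-\sum_a\gamma_ac_a(1-c_a)\,\Pi(\xi_a\phi_a).\tag{9}$$

## B Necessary Conditions

In this appendix $d=1$, and every task has the same *test loss*

$$f(w)=\beta/2+\varepsilon f_0(w),\qquad f_0(w)=\cos\omega w,\qquad 0\le\varepsilon\le\beta/2,\quad\omega>0.$$

Define $D_{jk}=\sum_a\gamma_a^jc_a^k(1-c_a)$, where the sum runs over all particles.

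**Lemma 8.** *Each hypothesis below is assumed for all test losses.*

1. *If $J_1\equiv0$, then $D_{11}=0$.*
2. *If also $J_2\equiv0$, then $D_{21}=D_{22}=D_{01}=0$.*
3. *If also $J_3\equiv0$ and all $\gamma_a=1$, then $\sum_ac_a^4=\sum_ac_a$.*

*Proof.* For a single particle, write $\langle\cdot\rangle$ for its Gibbs average and $A$ for its generator. Write $R_1$ and $X_1=\partial_v+\theta+\xi$ for its operators, and put $\chi=R_1\xi$ and $\phi=R_1X_1\xi$.

The field $\theta$ equals $-v/\sigma_{\mathcal P}^2$ plus a periodic function. Hence $J_j$ is a polynomial of degree at most $j$ in $\theta$, with coefficients that are $2\pi/\omega$-periodic in $v$. If $J_j\equiv0$, evaluating along $v+(2\pi/\omega)\mathbb Z$ shows that each coefficient vanishes.

**Step 1: first order.** By (9), the coefficient of $\theta$ in $J_1$ is $-D_{11}\langle\xi\chi\rangle$. Since $\langle\xi\chi\rangle>0$, part 1 follows.

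**Step 2: a formula for $J_2$.** Let $\mu_1<\mu_2<\cdots$ be the nonzero eigenvalues of $-A$, with orthonormal eigenfunctions $\varphi_k$. Write $\xi=\sum_kx_k\varphi_k$. For all $a,b$, define

$$\psi_{ab}=\sum_{j,k\ge1}\frac{x_j^2x_k}{\mu_j/\gamma_a+\mu_k/\gamma_b}\,\varphi_k.$$

For $a\ne b$, this is the average of $\xi_aR(\xi_a\xi_b)$ over particle $a$. Also $\psi_{bb}=\gamma_b\psi$ for a function $\psi$ that does not depend on $b$.

Let $\Pi^b$ average over all particles except $b$. From (6), the symmetry of $R$, and $R\xi_b=\gamma_b\chi(w_b)$,

$$J_2=-\sum_bc_b\gamma_b\langle\chi\,X_1\Pi^bYM1\rangle.$$

By (6) and (8),

$$\Pi^bYM1=\gamma_b(1-c_b)\big(\partial_v+(1-c_b)\xi\big)\phi-\sum_{a\ne b}c_a\big[\gamma_a(1-c_a)\langle\xi\phi\rangle+(2-c_a-c_b)\psi_{ab}\big].$$

Add and subtract the term $a=b$, and use $D_{11}=0$. With $\nu_{ab}=c_ac_b(2-c_a-c_b)$ and $\Psi=\sum_{a,b}\nu_{ab}\gamma_b\psi_{ab}$, this gives

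$$-J_2=D_{21}\langle\chi X_1(\partial_v+\xi)\phi\rangle+D_{22}\big\langle\chi X_1\big(\langle\xi\phi\rangle-\xi\phi+2\psi\big)\big\rangle-\langle\chi X_1\Psi\rangle.\tag{10}$$

To simplify the last term, write

$$\Psi=\sum_{j,k}\frac{x_j^2x_k}{\mu_j}\,G\Big(\frac{\mu_k}{\mu_j}\Big)\varphi_k,\qquad G(t)=\sum_{a,b}\nu_{ab}\frac{\gamma_a\gamma_b^2}{\gamma_b+t\gamma_a}.$$

Exchanging $a$ and $b$ in $G(1/t)$ shows that

$$G(t)+G(1/t)=\sum_{a,b}\nu_{ab}\gamma_a\gamma_b=2D_{11}\sum_bc_b\gamma_b=0.$$

Thus $G(1)=0$, and $\langle\chi\Psi\rangle=\sum_{j,k}x_j^2x_k^2\,G(\mu_k/\mu_j)/(\mu_j\mu_k)=0$. It follows that

$$\langle\chi X_1\Psi\rangle=X_0\langle\chi\Psi\rangle-\langle\Psi\,\partial_v\chi\rangle=-\langle\Psi\,\partial_v\chi\rangle.\tag{11}$$

**Step 3: $D_{21}=0$.** Take $\varepsilon=0$, and let $H_k$ be the monic Hermite polynomials in $u=w-v$. Then

$$\chi=\xi=H_1,\qquad(\partial_v+\xi)H_k=H_{k+1},\qquad\phi=\theta H_1+\tfrac12H_2,\qquad\psi=\tfrac12H_1.$$

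So $\langle\xi\phi\rangle-\xi\phi+2\psi=-\theta H_2-\frac12H_3$, and the second term of (10) vanishes. The third vanishes by (11), since $\partial_v\chi$ is constant. What remains is $-J_2=D_{21}\theta\theta'$. Hence $D_{21}=0$.

**Step 4: $D_{22}=0$.** Let $\Lambda(\eta)=\sum_k\Lambda_k\eta^k$ be the top eigenvalue of $A+\eta\xi$. Multiplication by $u$ and the operator $f_0'\partial_w$ are relatively bounded with respect to the Ornstein–Uhlenbeck generator, whose eigenvalues are simple. Each eigenvalue and eigenfunction is therefore analytic in $(\varepsilon,\eta)$ near zero [Kato, 1976, Chapter VII].

At $\varepsilon=0$, the top eigenvalue is $\eta^2$, with eigenfunction $e^{\eta u}$. Let $\bar f(v)=e^{-\omega^2/2}\cos\omega v$ be the Gaussian average of $f_0$. First-order perturbation in $\varepsilon$ gives

$$\Lambda(\eta)=\eta^2-\varepsilon\eta\,[\bar f'(v+2\eta)-\bar f'(v)]+O(\varepsilon^2).$$

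Consequently,

$$\Lambda_3=-2\varepsilon\bar f'''+O(\varepsilon^2),\qquad\Lambda_4=-\tfrac43\varepsilon\bar f''''+O(\varepsilon^2).\tag{12}$$

The Rayleigh–Schrödinger formula gives $\Lambda_3=\langle\xi\chi^2\rangle$. Since $D_{21}=0$, the coefficient of $\theta^2$ in $J_2$ is $D_{22}\Lambda_3$. By (12), $D_{22}=0$.

**Step 5: $D_{01}=0$.** Put $y_k=\langle\varphi_k\,\partial_v\chi\rangle$. Equations (10) and (11) now reduce to

$$\sum_{j,k\ge1}\frac{x_j^2x_ky_k}{\mu_j}\,G\Big(\frac{\mu_k}{\mu_j}\Big)=0.\tag{13}$$

We extract the term of order $\varepsilon^2$. The identity $-A\xi=\xi+\varepsilon(f_0'-\langle f_0'\rangle)$ gives $\chi=\xi-\varepsilon R_1f_0'$. As $\partial_v\xi$ is constant in $w$, we obtain

$$(\mu_k-1)x_k=\varepsilon\langle f_0'\varphi_k\rangle,\qquad y_k=-\varepsilon\langle\varphi_k\,\partial_vR_1f_0'\rangle.$$

The min–max principle gives $e^{-2\varepsilon}k\le\mu_k\le e^{2\varepsilon}k$. For small $\varepsilon$, therefore, $|x_k|\le C\varepsilon/k$ for $k\ge2$, and $\sum_ky_k^2\le C\varepsilon^2$. Also $|G(t)|\le C/(1+t)$.

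As $\varepsilon\to0$, we have $\varphi_k\to H_k/\sqrt{k!}$ and $x_1\to1$. At $\varepsilon=0$,

$$R_1f_0'=\sum_{k\ge1}\frac{\bar f^{(k+1)}}{k\cdot k!}\,H_k.$$

Using $\partial_vH_k=-kH_{k-1}$, we get for $k\ge2$

$$\frac{x_k}\varepsilon\to\frac{\bar f^{(k+1)}}{(k-1)\sqrt{k!}},\qquad\frac{y_k}\varepsilon\to-\frac{\bar f^{(k+2)}}{k(k+1)\sqrt{k!}}.$$

In (13), the term $j=k=1$ vanishes because $G(1)=0$. The terms with $j\ge2$ sum to $O(\varepsilon^3)$. Those with $j=1$ and $k\ge2$ are bounded by $C\varepsilon^2/k^2$. Divide by $\varepsilon^2$ and apply dominated convergence. Since

$$\bar f^{(k+1)}\bar f^{(k+2)}=\tfrac12(-1)^k\omega^{2k+3}e^{-\omega^2}\sin2\omega v,$$

we find

$$\sum_{k\ge2}\frac{(-1)^kG(k)}{(k-1)k(k+1)\,k!}\,\omega^{2k}=0\qquad\text{for every }\omega>0.$$

Thus $G(k)=0$ for all $k\ge2$, and

$$0=\lim_{k\to\infty}kG(k)=\sum_{a,b}\nu_{ab}\gamma_b^2=D_{01}\sum_bc_b\gamma_b^2+D_{21}\sum_ac_a.$$

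Because $D_{21}=0$, we have $\sum_bc_b\gamma_b^2=\sum_bc_b^2\gamma_b^2>0$. Hence $D_{01}=0$, which proves part 2.

**Step 6: third order at a common speed.** Treat the identical tasks as one task, with power sums $p_k$. Parts 1 and 2 give $p_1=p_2=p_3$. By Lemma 7, $J_3=(p_4-p_1)\Theta$, where $\Theta(v)$ is the coefficient of $p_4$.

Let $\Xi=\sum_ac_a\xi_a$. The part of $J_3$ of degree four in the weights and degree three in $\theta$ is $\theta^3\,\Pi(\Xi R\Xi R\Xi R\Xi)$. The top eigenvalue of $\mathcal A+\eta\Xi$ is $\sum_a\Lambda(c_a\eta)$. Comparing with the fourth-order Rayleigh–Schrödinger formula gives

$$\Pi(\Xi R\Xi R\Xi R\Xi)=p_4\Lambda_4+p_2^2\langle\xi\chi\rangle\langle\chi^2\rangle.$$

So the coefficient of $\theta^3$ in $\Theta$ is $\Lambda_4$. By (12), this is not identically zero for small $\varepsilon>0$. Hence $p_4=p_1$. ∎

## C Proofs for Section 3

Two observations connect Lemmas 6 and 8. First, when the loss depends only on the first coordinate, the first coordinates in (3) form an autonomous system. Lower bounds for $d=1$ therefore hold for every $d$. Second, when $d=1$, the equation $X_0J=0$ says that $J$ times the density of $\mathcal Q^\star$ is constant. For $J$ of polynomial growth, this forces $J=0$. So if $J_r$ is the first nonzero coefficient, Lemma 6 shows that the total variation error is $\Theta(\kappa^{-r})$.

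In the first two proofs below, sums run over the $N$ replicas of one task.

**Proof of Theorem 1.** If (4) holds, Lemma 7 gives $J_j=0$ for $j<r$. Lemma 6 then gives both upper bounds.

Conversely, order $r$ forces $J_j\equiv0$ for all $j<r$ and all test losses. Lemma 8 yields (4) for $k\le\min\{r,4\}$. If $r\ge4$, then

$$\sum_ac_a^2(1-c_a)^2=\tau-2\tau+\tau=0.$$

All weights are then $0$ or $1$, so $\tau$ is an integer and (4) holds for every $k$. With unit weights, $\zeta=0$ and $\pi$ is invariant at every speed.

For $\tau<1$, the weights (5) have order two. Any second-order scheme has $\sum_ac_a^2=\tau<1$, and hence $\sum_ac_a^3<\sum_ac_a^2$. Order three is therefore impossible.

For non-integer $\tau>1$, put $t=\tau-\lfloor\tau\rfloor+1\in(1,2)$. The cubic

$$x^3-tx^2+\binom t2x-\binom t3$$

is positive at $0$ and negative at $1$, so its three roots are real. By Newton's identities, their first three power sums equal $t$. Appending $\lfloor\tau\rfloor-1$ unit weights gives order three. ∎

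**Proof of Theorem 4.** Suppose the lower limit is zero for every test loss. Then $J_1\equiv J_2\equiv0$ for all of them, and Lemma 8 gives $D_{01}=D_{22}=0$. The first equality says that $\sum_ac_a^2=\tau<1$, so every $c_a<1$. The weights are not all zero. Hence $\sum_a\gamma_a^2c_a^2(1-c_a)>0$, which contradicts $D_{22}=0$. ∎

**Proof of Corollary 2.** The upper bounds follow from Theorem 1, identity (2) and $\mathrm{KL}\le\chi^2$.

For one chain, let $\Sigma_a=\Pi(\xi_a(R_a\xi_a)^\top)$. Equation (9) gives

$$X_0J_1=-\tau(1-\tau)\,\theta^\top\Big(\sum_a\Sigma_a\Big)\theta+O(1+|v|).$$

For a unit vector $z$, the function $z\cdot\xi_a$ has Dirichlet energy one. Its variance is at least $e^{-\beta}$, because $Q_{a,v}\ge e^{-\beta}P_v$. The Cauchy–Schwarz inequality gives $z^\top\Sigma_az\ge e^{-2\beta}$. Thus $|X_0J_1|$ grows quadratically in $v$, and $e_1\ne0$. Lemma 6 and Pinsker's inequality give the lower bounds. ∎

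**Proof of Proposition 3.** Let $\bar w_i=(c_+w_{i+}+c_-w_{i-})/\tau$. The gradient of $f_i$ is affine, and $(c_+^2+c_-^2)/\tau^2=1/\tau$. Hence $\bar w_i$ has the same drift as a replica, with noise coefficient $\sqrt{2\kappa/\tau}$. So $(v,\bar w_1,\dots,\bar w_n)$ is a reversible Langevin diffusion, with mobilities $1$ and $\kappa/\tau$, for the strongly convex energy

$$\frac{|v|^2}{2\sigma_{\mathcal P}^2}+\tau\sum_i\Big(f_i(\bar w_i)+\frac12|\bar w_i-v|^2\Big).$$

For quadratic $f_i$, the minimum of the $i$-th bracket over $\bar w_i$ is $-F_i(v)$ plus a constant. Gaussian integration therefore gives the marginal (1). The differences $w_{i+}-w_{i-}$ are stable Ornstein–Uhlenbeck processes, so the full linear system has a unique invariant law. ∎

## D Proof of Theorem 5

Algorithm 1 simulates the process with generator $\mathcal G=\kappa\mathcal A+\mathcal G_1$. Here $\mathcal G_1=X\nabla-\zeta\cdot\nabla$ as before, and $A_a$ is now the Metropolis kernel of step 5 minus the identity. Each $A_a$ is reversible for $Q_{a,v}$. Equations (6), (8) and (9) remain valid, so $J_1=0$ for the balanced pair. In this appendix, functions in $\mathcal C$ need only be measurable in the particles, with $v$-derivatives of polynomial growth.

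**Regularity.** Acceptance probabilities lie in $[e^{-\beta},1]$. Let $u'$ be the proposal from $u=w_a-v$, and put $Z=|u'|^{2k}-|u|^{2k}$. Then

$$A_a|u|^{2k}\le e^{-\beta}\,\mathbb EZ+\mathbb EZ_+\le-c|u|^{2k}+C,$$

because $\rho<1$ and the proposal has Gaussian tails. The proposal density also gives a minorization on bounded sets. Harris' theorem thus applies uniformly in $v$. The variable $v$ enters $A_a$ only through the smooth proposal density. Differentiating the Poisson equation shows that $R$ preserves $\mathcal C$.

**Moments.** Put $U=\sum_a|w_a-v|^{2k}$. Young's inequality gives

$$\mathcal G_1|v|^{2k}\le-c|v|^{2k}+C(1+U),\qquad|\mathcal G_1U|\le C(1+|v|^{2k}+U).$$

For a large constant $K$ and all large $\kappa$, it follows that

$$\mathcal G\big(|v|^{2k}+KU/\kappa\big)\le-c'(|v|^{2k}+U)+C',$$

with $c',C'$ independent of $\kappa$. The time-one kernel is minorized on bounded sets through the event that every replica accepts exactly one proposal. Hence the process converges to a unique invariant law, and each moment of that law stays bounded as $\kappa\to\infty$.

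**Bias.** We use the Poisson-equation method of Mattingly *et al.* [2010]. Solve $X_0\nabla g_0=\Phi-\mathbb E_{\mathcal Q^\star}\Phi$ for $g_0(v)$. Put $g_1=R\mathcal G_1g_0$, $g_2=R\mathcal G_1g_1$ and $\Phi_1=\Pi\mathcal G_1g_1$. Then

$$\mathcal G(g_0+\kappa^{-1}g_1+\kappa^{-2}g_2)=\Phi-\mathbb E_{\mathcal Q^\star}\Phi+\kappa^{-1}\Phi_1+\kappa^{-2}\mathcal G_1g_2.$$

Integrating against the invariant law and using the moment bounds gives

$$\mathbb E_{\widetilde{\mathcal Q}_\kappa}\Phi-\mathbb E_{\mathcal Q^\star}\Phi=-\kappa^{-1}\,\mathbb E_{\widetilde{\mathcal Q}_\kappa}\Phi_1+O(\kappa^{-2}).$$

The same identity applied to $\Phi_1$ gives $\mathbb E_{\widetilde{\mathcal Q}_\kappa}\Phi_1=\mathbb E_{\mathcal Q^\star}\Phi_1+O(\kappa^{-1})$. Taking adjoints in $L^2(\pi)$,

$$\mathbb E_{\mathcal Q^\star}\Phi_1=(XYRXY1,\,g_0)=(X_0J_1,\,g_0)=0.$$

This proves the first claim.

The transfer error of $P_v$ is an average of ratios of Gaussian convolutions of bounded functions, with denominators at least $e^{-\beta}$. All its $v$-derivatives are therefore bounded, and the second claim follows from the first. ∎
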